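\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\E}{E}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\tp}{^{\mathrm{T}}}

\begin{document}

\title{A Sharp Norm Threshold for Rank-Free Coupled Tensor Ring Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Coupled tensor ring (TR) completion estimates the missing entries of several tensors that share factors. Its guarantees deteriorate with the TR rank, which must be chosen in advance. We ask when a norm bound on the factors can replace the rank. Consider rings of a fixed order $D\ge3$ and unrestricted rank that share whole factors at equal positions, and let every slice have Schatten $p$-norm at most one, with $p\ge2$. Let $n$ be the number of distinct slices. We prove that $O(n)$ samples control the excess risk under every sampling distribution if and only if $p<D$. For equal mode sizes $I$ and $p\le\max\{2,D-2\}$, the worst-case excess risk from $m$ samples is $(n/m)^{1/p}$ up to logarithmic factors when $n\le m\le nI/(2D)$. At $p=D$ the model is convex, yet every estimator needs $\Omega(I^{\lceil D/3\rceil})$ samples under some distribution. For $D=4$ this order is exact. The threshold also appears under uniform sampling: for $D\ge4$ there is a fixed-rank tensor on which weight decay with exponent $D$ fails up to $I^{2-\epsilon}$ samples, while every exponent $2\le p<D$ has vanishing error once $m/I\to\infty$. The results are statistical and make no claim about running time.
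\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{ulti-way} data sets collected from different sources often have modes in common. Coupled tensor completion uses this overlap by fitting the incomplete tensors together, with shared latent factors on the common modes \cite{hlz,wm}.

A completion method needs some control on the size of its model. One can fix the rank, or one can leave the rank free and bound a norm. For matrices the second approach is well understood. If the rows of both factors have bounded Euclidean norm, then a number of samples linear in the matrix dimensions suffices, whatever the rank and the sampling distribution \cite{ss}. This class, the max-norm ball, is also convex. Linear sample bounds of the same kind hold for the CANDECOMP/PARAFAC format \cite{gpy}. For neural networks, the question of which norms give width-independent bounds is studied in \cite{nts,grs}.

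The tensor ring (TR) format writes each entry of a $D$-order tensor as the trace of a product of $D$ matrices, called slices. Huang, Liu and Zhu \cite{hlz} introduced coupled TR completion and bounded its excess risk, the difference between test and training error, through the Frobenius norms of the factors. For rank $R$, mode size $I$ and $L$ shared factors, their bound has the stated order $R^{D-L}I^{(D-L)/2}$ under a Student's $t$ model. Guarantees based on unfoldings \cite{ptrc} or on parameter counting \cite{kr} also grow with the rank. Norm penalties on TR factors have been proposed to ease the choice of rank \cite{yuan}. This raises the question of which norms of the factors control the excess risk on their own.

We answer it for the Schatten norms of the slices. The matrix max-norm has two natural extensions to rings. The exponent $p=2$ keeps the Frobenius norm used in \cite{hlz}. The exponent $p=D$ keeps convexity, because it matches the degree of the model \cite{hv}. The two coincide for matrices. We show that for every $D\ge3$ the convex exponent is exactly where linear sample complexity is lost. For fixed $D$ and $p\ge2$, the contributions are the following.
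\begin{enumerate}
\item For $p<D$ we bound the excess risk in terms of the number of distinct slices alone. The bound is independent of the ranks, the number of tensors and the sampling distribution. For equal mode sizes its exponent is optimal when $p\le\max\{2,D-2\}$.
\item For $p=D$ we construct $\Omega(I^{\lceil D/3\rceil})$ entries, and $\Omega(I\log I)$ entries if $D=3$, on which the model realizes every sign pattern. No estimator can complete such a set from half of its entries. For $D=4$ we prove a matching upper bound.
\item For $p=D\ge4$ we show that rings of bounded norm can memorize $I^{h-\epsilon}$ uniformly sampled entries, where $h=\max\{2,\lceil D/4\rceil\}$, while vanishing everywhere else. Hence weight decay with exponent $D$ fails on a target that every smaller exponent recovers.
\end{enumerate}

The closest earlier result is Blei's multilinear Grothendieck inequality \cite[Sec.~1.4]{blei}. The case $p=2$ of our upper bound follows from it by the argument of \cite{ss}, and we claim no novelty for that case. To our knowledge the range $2<p<D$ and the failure at $p=D$ are new. The lower bounds differ in kind from the barrier of Barak and Moitra \cite{bm}, which concerns efficient relaxations. Ours hold for the exact norm and unlimited computation. The sources of the tools are credited where they are used.

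Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:method} defines the rank-free model. Section~\ref{sec:bound} states the three theorems. Section~\ref{sec:cons} applies them to coupling and weight decay, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Notations and Preliminaries}\label{sec:not}

\subsection{Notations}

Matrices are real and written in bold capitals. The Schatten norm $\|\U\|_p$ is the $\ell_p$ norm of the singular values. Thus $p=1,2,\infty$ give the nuclear, Frobenius and operator norms. We use H\"older's inequality for these norms throughout. The standard basis vectors are $\e_i$, and $\mathbf{I}$ is an identity matrix. Constants denoted by $C$, and those in $O$, $\Omega$ and $\Theta$, may depend on $D$, $p$ and fixed accuracy parameters. They never depend on ranks, mode sizes or the number of tensors.

\subsection{Preliminaries of coupled tensor rings}

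A \emph{coupled system} of order $D$ has $D$ layers of factors and $N\ge1$ rings. Each ring selects one factor from each layer, and each factor is selected at least once. Factor $v$ has $I_v$ slices. We call a pair $a=(v,i)$ with $1\le i\le I_v$ a \emph{letter} and denote its slice by $\U_a$. The number of letters is
\[
n=\sum_v I_v ,
\]
so a shared factor is counted once. The system is \emph{cubical with side $I$} if all $I_v$ equal $I$.

An \emph{entry} is a word $s=(s_1,\dots,s_D)$ of letters whose factors form one of the rings. The $N$ tensors together form the array
\begin{equation}\label{eq:tr}
\X(s)=\tr(\U_{s_1}\U_{s_2}\cdots\U_{s_D}).
\end{equation}
After padding with zeros, all slices may be taken to be $R\times R$. Layer indices are read modulo $D$.

For example, two $D$-order tensors of side $I$ that share their first $L$ factors have $n=(2D-L)I$. The model of \cite{hlz} also lets two factors share only a sub-block. Our upper bounds then apply with the two factors counted separately.

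\section{Method}\label{sec:method}

\subsection{The rank-free model}

Let $\HH_p$ be the set of all arrays \eqref{eq:tr}, for all finite $R$, with $\|\U_a\|_p\le1$ for every letter $a$. Given observations $(s^j,y_j)$, $1\le j\le m$, the completion model is
\begin{equation}\label{eq:model}
\inf_{\X\in\HH_p}\ \frac1m\sum_{j=1}^m|\X(s^j)-y_j| .
\end{equation}
Other norm bounds are obtained by rescaling. The classes increase with $p$ and are closed under multiplication by scalars in $[-1,1]$. For $p\le D$, H\"older's inequality gives $|\X(s)|\le1$.

The class $\HH_D$ is convex, since the slices $\lambda^{1/D}\U_a\oplus(1-\lambda)^{1/D}\U'_a$ represent $\lambda\X+(1-\lambda)\X'$. It contains every array
\begin{equation}\label{eq:orth}
s\mapsto R^{-1}\tr(\W_{s_1}\cdots\W_{s_D})
\end{equation}
with orthogonal $R\times R$ matrices $\W_a$, as one sees by taking $\U_a=R^{-1/D}\W_a$.

For $p>D$ the constraint is vacuous. Every array has the form \eqref{eq:tr}, with one diagonal coordinate for each entry. Replacing $\U_a$ by $r^{-1/D}\U_a\otimes\mathbf{I}_r$ preserves the array and multiplies each norm by $r^{1/p-1/D}$, which tends to zero.

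\subsection{Excess risk and shattering}

Let the observations be independent draws from a distribution $P$ on pairs $(s,y)$ with $|y|\le1$. As in \cite{hlz}, excess risk means test error minus training error. Its worst case is
\begin{multline*}
\Delta_p(m)=\sup_P\ \E\sup_{\X\in\HH_p}\Big[\E_P|\X(s)-y|\\
-\frac1m\sum_{j=1}^m|\X(s^j)-y_j|\Big].
\end{multline*}
For a class $\FF$ of arrays and independent uniform signs $\sigma_j$, put
\[
\Rad(\FF)=\max_{s^1,\dots,s^m}\E\sup_{\X\in\FF}\frac1m\sum_{j=1}^m\sigma_j\X(s^j).
\]
This quantity is positively homogeneous, subadditive under sums of classes, and unchanged by taking closed convex hulls. Symmetrization and contraction \cite[Ch.~11]{blm} give
\begin{equation}\label{eq:sym}
\Delta_p(m)\le2\Rad(\HH_p).
\end{equation}
The same bound holds for any $1$-Lipschitz loss. For $p\le D$ it holds for the squared loss with an extra factor $4$.

A class \emph{shatters} a set of entries \emph{with margin $\gamma$} if every function from that set to $\{\pm\gamma\}$ is the restriction of a member of the class.

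\begin{lemma}\label{lem:shatter}
If $\HH_p$ shatters $2m$ entries with margin $\gamma\le1$, then $\Delta_p(m)\ge\gamma$. Moreover, under the uniform distribution on these entries, every estimator that uses $m$ noiseless samples has expected absolute error at least $\gamma/2$ for some target in $\HH_p$.
\end{lemma}

\begin{proof}
At least half of the set is unobserved. For the first claim, take $y=1$ and let $\X$ equal $\gamma$ on the observed entries and $-\gamma$ on the rest of the set. For the second, give the target uniformly random signs. Its sign at an unobserved entry is independent of the data, so the expected error there is at least $\gamma$.
\end{proof}

\section{Excess Risk Bound}\label{sec:bound}

\subsection{Below the convex exponent}

\begin{theorem}\label{thm:sub}
Let $D\ge3$, $2\le p<D$ and
\[
\theta=\min\Big\{\frac1p,\ \frac{D-p}{2p}\Big\}.
\]
For every coupled system and every $m\ge n$,
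\begin{equation}\label{eq:sub}
\Delta_p(m)\le2\Rad(\HH_p)\le C\Big(\frac nm\Big)^{\theta}\ln^{D+1}\frac{em}{n}.
\end{equation}
For $p=2$ the right side can be replaced by $C\sqrt{n/m}$.

If the system is cubical with side $I$, then for each integer $1\le\rho\le I$ the class $\HH_p$ shatters at least $\rho n/D$ entries with margin $\rho^{-1/p}$. In particular,
\begin{equation}\label{eq:sublow}
\Delta_p(m)\ge\Big(\frac{n}{3Dm}\Big)^{1/p}\quad\text{for } n\le m\le\frac{nI}{2D}.
\end{equation}
\end{theorem}

In the range of \eqref{eq:sublow}, the two bounds agree up to a constant for $p=2$ and up to logarithms for $p\le D-2$. To compare with \cite{hlz}, suppose the rank is $R$ and the factor entries lie in $[-1,1]$. Each slice then has Frobenius norm at most $R$, and the excess risk is $O(R^D\sqrt{n/m})$. For two rings this grows with the mode size as $\sqrt I$, whatever $D$ and $L$ are.

\subsection{At the convex exponent}

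\begin{theorem}\label{thm:crit}
Consider a cubical system of $N$ rings with order $D\ge3$ and side $I\ge2D$. The class $\HH_D$ shatters, with margin $1$, a set of entries of size at least
\[
\begin{cases}
I\lfloor\log_3I\rfloor/9,& D=3,\\
(I/2)^{\lceil D/3\rceil},& D\ge4 .
\end{cases}
\]
In the other direction, $\Delta_D(m)\le C\sqrt{NI^{\lceil D/2\rceil}/m}$ for all $m\ge1$.
\end{theorem}

Thus, although every slice has norm at most one, for $D\ge4$ the ring stores a number of independent signs per slice that grows polynomially with $I$. By Lemma~\ref{lem:shatter}, the resulting lower bound applies to all estimators and not only to \eqref{eq:model}.

\subsection{Uniform sampling}

The sets in Theorem~\ref{thm:crit} are highly structured. The next result treats entries drawn independently and uniformly from all entries of the system.

\begin{theorem}\label{thm:unif}
Fix $D\ge4$ and $0<\epsilon<1$, and put
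\[
h=\max\{2,\lceil D/4\rceil\},\qquad B=2D\lceil h/\epsilon\rceil .
\]
Draw $m\le I^{h-\epsilon}$ uniform entries of a cubical system with side $I$. With probability $1-O(I^{-\epsilon/2})$, every array that has values in $[-1,1]$ and vanishes outside the sample belongs to $B\HH_D$.
\end{theorem}

Take the labels $y=1$, and let $\X$ be $1/B$ times the indicator of the sample. Its excess risk under uniform sampling is $1/B-o(1)$. For one ring of order $4$, the upper bound of Theorem~\ref{thm:crit} therefore shows that the exponent $h=2$ is best possible.

\section{Consequences for Coupling and Weight Decay}\label{sec:cons}

\subsection{The gain from coupling}

Fix $0<\gamma<1$. Let $m_p$ be the least $m_0$ such that $\Delta_p(m)\le\gamma$ for all $m\ge m_0$, or $\infty$ if there is none. As an example of heavy coupling, define the \emph{grid system} of order $4$ and side $I$. Each layer has $M$ factors, and for $1\le u,v\le M$ there is a ring that selects the factors numbered $u,v,u,v$ in the four layers. It has $N=M^2$ rings, and $M=1$ gives a single ring.

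\begin{corollary}\label{cor:thr}
Let $D\ge3$ and $p\ge2$. Then $m_p=O(n)$ over all coupled systems of order $D$ if and only if $p<D$. For the grid system, the number of samples per tensor is
\[
\frac{m_p}{N}=\begin{cases}\Theta(I/\sqrt N),&2\le p<4,\\ \Theta(I^2),&p=4.\end{cases}
\]
\end{corollary}

In this system, coupling saves a factor $\sqrt N$ below the threshold. At the threshold it saves at most a constant factor, although every factor of the system belongs to $\sqrt N$ rings.

\subsection{Weight decay}

In practice one penalizes a sum of norms. For one ring of side $I$, put
\[
J_p(\U)=\frac1n\sum_a\|\U_a\|_p^p ,
\]
so that $J_2$ is ordinary weight decay. Given noiseless uniform samples of a target $\T$, call $\X$ a \emph{$p$-solution} if it fits the samples and has a factorization whose $J_p$ is at most twice the infimum over all fitting factorizations of all ranks. Its \emph{error} is the mean of $|\X-\T|$ over all entries.

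\begin{corollary}\label{cor:wd}
Fix $D\ge4$ and $\epsilon,\delta\in(0,1)$. There is an integer $R_0$ and, for each multiple $I$ of $R_0$, a tensor $\T$ with entries $\pm1$ and TR rank at most $R_0$, such that the following hold as $I\to\infty$.
\begin{enumerate}
\item[(a)] If $2\le p<D$ and $m/I\to\infty$, the supremum of the errors of the $p$-solutions tends to $0$ in probability.
\item[(b)] If $m\le I^{h-\epsilon}$, then with probability tending to $1$ every $D$-solution has error at least $1-\delta$.
\end{enumerate}
\end{corollary}

The zero tensor has error $1$. Hence for $I\ll m\le I^{h-\epsilon}$ the convex exponent does hardly better than ignoring the data, while ordinary weight decay recovers the target.

\section{Conclusion}\label{sec:concl}

Among the Schatten exponents $p\ge2$, a norm bound on the slices can replace the TR rank at linear sample complexity exactly when $p<D$. The location of this threshold is settled for every $D\ge3$, but several finer questions are not. At $p=D$ we determine the order of the sample complexity only for $D=4$. For $\max\{2,D-2\}<p<D$ our upper and lower rates do not match. For $D=3$ we have no superlinear lower bound under uniform sampling, and Theorem~\ref{thm:unif} does not rule out estimators other than norm-based fitting. Finally, the constructions at $p=D$ use very large ranks, and we do not know the least rank at which the failure begins.

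\appendices

\section{Proof of Theorem \ref{thm:sub}}

We split each slice into dyadic blocks of singular values. For each choice of blocks, the bonds are compressed to the largest rank involved. The compression error is again a ring, with slices of small Frobenius norm. Gaussian compression of tensor train bonds appears in \cite{bud}, and the absorption of the error follows the classical truncation proof of Grothendieck's inequality \cite[Sec.~3.5]{ver}.

\subsection{Compressing the bonds}

In this subsection and the next, $D\ge2$. Let $\G_1,\dots,\G_D$ be independent $r\times R$ matrices with independent $\mathcal N(0,1/r)$ entries. For a letter $a$ in layer $d$, put $\Z_a=\G_d\U_a\G_{d+1}\tp$.

\begin{lemma}\label{lem:sketch}
Let $\FF$ be a class of arrays represented by slices with $\|\U_a\|_2\le\lambda$, rank at most $\rho_d\le\infty$ in layer $d$, and $\Pr(\|\Z_a\|_\infty>K)\le\tau$. Let $\FF'$ be the class of all arrays with $r\times r$ slices of operator norm at most $1$ and rank at most $\rho_d$ in layer $d$. Then
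\[
\Rad(\FF)\le K^D\Rad(\FF')+\sqrt3\,D\lambda^D\tau^{1/4}\Rad(\HH_2).
\]
\end{lemma}

\begin{proof}
Since $\E\G_d\tp\G_d=\mathbf I$, we have $\X(s)=\E\tr(\Z_{s_1}\cdots\Z_{s_D})$. Each entry of $\Z_a$ is a bilinear form in two independent Gaussian vectors. Its second moment is $\|\U_a\|_2^2/r^2$, and its fourth moment is at most $9\|\U_a\|_2^4/r^4$. Hence $\E\|\Z_a\|_2^2\le\lambda^2$, and Minkowski's inequality gives $\E\|\Z_a\|_2^4\le9\lambda^4$.

Let $\Z'_a=\Z_a$ if $\|\Z_a\|_\infty\le K$, and $\Z'_a=\mathbf 0$ otherwise. By Cauchy--Schwarz, $\E\|\Z_a-\Z'_a\|_2^2\le3\lambda^2\sqrt\tau$. Telescoping gives $\X=\X_0+\sum_{d=1}^D\X_d$, where
\begin{align*}
\X_0(s)&=\E\tr(\Z'_{s_1}\cdots\Z'_{s_D}),\\
\X_d(s)&=\E\tr\big(\Z'_{s_1}\cdots\Z'_{s_{d-1}}(\Z_{s_d}-\Z'_{s_d})\Z_{s_{d+1}}\cdots\Z_{s_D}\big).
\end{align*}
The array $\X_0$ lies in the closed convex hull of $K^D\FF'$.

In $\X_d$, the matrix at position $c$ depends only on the letter $s_c$ and the pair $(\G_c,\G_{c+1})$. Regard it as the kernel of an integral operator on $L^2(\mu;\mathbb R^r)$, where $\mu$ is the law of $\G_1$. The squared Hilbert--Schmidt norm of this operator is the expected squared Frobenius norm of the kernel, and $\X_d(s)$ is the trace of the product of the $D$ operators. Compress the operators to an increasing sequence of finite-dimensional subspaces with dense union. This does not increase their norms, and the traces converge. Thus $\X_d$ lies in the closure of $\sqrt3\lambda^D\tau^{1/4}\HH_2$, and the lemma follows.
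\end{proof}

\subsection{The Frobenius class}

Apply Lemma~\ref{lem:sketch} to $\FF=\HH_2$ with $r=\lambda=1$ and $K=6D$. Markov's inequality allows $\tau=9/K^4$, so the last term equals $\frac12\Rad(\HH_2)$, which is finite. The class $\FF'$ consists of products of scalars in $[-1,1]$. It lies in the convex hull of the at most $2^n$ arrays with slices $\pm1$. The maximal inequality for sub-Gaussian variables \cite[Sec.~2.5]{blm} now gives
\begin{equation}\label{eq:frob}
\Rad(\HH_2)\le2(6D)^D\sqrt{2n\ln2/m}.
\end{equation}

\subsection{Contractions of prescribed ranks}

From now on $D\ge3$ and $m\ge n$. Put $\eta=(n/m)\ln(em/n)\le1$.

\begin{lemma}\label{lem:flat}
Let $\FF(\rho_1,\dots,\rho_D)$ be the class with slices of any size, of operator norm at most $1$, and of rank at most $\rho_d$ in layer $d$. Let $\rho'\ge\rho''$ be the two largest terms of the list $\rho_1,\dots,\rho_D$ of positive integers, and let $\rho_0$ be the smallest. Then
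\[
\Rad(\FF(\rho_1,\dots,\rho_D))\le C\rho_0\min\{1,\sqrt{\rho'\rho''\eta}\}.
\]
\end{lemma}

\begin{proof}
The product in \eqref{eq:tr} is a contraction of rank at most $\rho_0$, which gives the bound $\rho_0$.

For the other bound, take $r=\rho'$. If $\U_a=\mathbf P\boldsymbol\Sigma\mathbf Q\tp$ is a compact singular value decomposition, then $\|\Z_a\|_\infty\le\|\G_d\mathbf P\|_\infty\|\G_{d+1}\mathbf Q\|_\infty$. Each of these two Gaussian matrices has $r$ rows and at most $r$ columns, so its norm exceeds $3$ with probability at most $e^{-r/2}$ \cite[Thm.~II.13]{ds}. Lemma~\ref{lem:sketch} applies with $K=9$, $\lambda=\sqrt r$ and $\tau=2e^{-r/2}$. Since $r^{D/2}e^{-r/8}$ is bounded, \eqref{eq:frob} shows that its last term is at most $C\sqrt{n/m}$. It remains to bound $\Rad(\FF')$.

By cyclic symmetry, assume $\rho_1=\rho'$. A slice outside layer $1$ is a product $\mathbf P\mathbf Q\tp$ of two $r\times\rho''$ contractions. Let $\xi=\sqrt{n/m}$. By the volume bound, the allowed slices of each such layer have a $\xi$-net in operator norm that consists of allowed slices and has size at most $(12/\xi)^{2r\rho''}$. Moving all slices outside layer $1$ to their nets changes each entry by at most $2D\rho_0\xi$. Indeed, each term of the telescoping sum has operator norm at most $\xi$ and rank at most $2\rho_0$.

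Fix entries $s^1,\dots,s^m$ and one of the at most $(12/\xi)^{2r\rho''n}$ choices of net points. Put $\W_j=\U_{s^j_2}\cdots\U_{s^j_D}$, so that $\|\W_j\|_1\le\rho_0$ and $\|\W_j\|_2^2\le\rho_0$. The supremum of $\sum_j\sigma_j\X(s^j)$ over the slices of layer $1$ is
\[
\Phi=\sum_{a}\Big\|\sum_{j:\,s^j_1=a}\sigma_j\W_j\Big\|_1 .
\]
Since $\|\cdot\|_1\le\sqrt r\|\cdot\|_2$, Cauchy--Schwarz gives $\E\Phi\le\sqrt{r\rho_0nm}$. Changing one sign changes $\Phi$ by at most $2\rho_0$. Hence $\Phi-\E\Phi$ is sub-Gaussian with variance proxy $m\rho_0^2$ \cite[Sec.~6.1]{blm}. Taking the maximum over the net, we obtain
\[
\Rad(\FF')\le2D\rho_0\xi+\sqrt{\frac{r\rho_0n}{m}}+2\rho_0\sqrt{\frac{r\rho''n\ln(12/\xi)}{m}} ,
\]
which is at most $C\rho_0\sqrt{\rho'\rho''\eta}$.
\end{proof}

\subsection{Bounding the excess risk}

Let $\|\U_a\|_p\le1$. For $j\ge0$, let $\U_a^{(j)}$ be the part of its singular value decomposition with indices in $[2^j,2^{j+1})$, the singular values being in decreasing order. This part has rank at most $2^j$ and operator norm at most $2^{-j/p}$. Expanding \eqref{eq:tr} gives
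\[
\Rad(\HH_p)\le\sum_{j_1,\dots,j_D\ge0}2^{-\sum_dj_d/p}\Rad(\FF(2^{j_1},\dots,2^{j_D})).
\]
Apply Lemma~\ref{lem:flat}. At the cost of a factor $D!$ we may assume $j_1\ge\dots\ge j_D$. Write $t=j_1+j_2$. Since $j_D\le t/2$,
\[
j_D-\frac1p\sum_dj_d\le j_D\Big(1-\frac{D-2}{p}\Big)-\frac tp\le-\theta t .
\]
At most $(t+1)^{D-1}$ ordered lists have a given $t$. Therefore
\[
\Rad(\HH_p)\le C\sum_{t\ge0}(t+1)^{D-1}2^{-\theta t}\min\{1,\sqrt{2^t\eta}\}.
\]
Because $0<\theta\le1/2$, the product of the last two factors is at most $\eta^\theta$ while $2^t\le1/\eta$, and it decays geometrically afterwards. The sum is at most $C\eta^\theta\ln^D(e/\eta)$. Together with \eqref{eq:sym}, this proves \eqref{eq:sub}. The statement for $p=2$ is \eqref{eq:frob}.

\subsection{The lower bound}

Some layer has at least $n/D$ letters, and by cyclic symmetry we may assume it is layer $2$. Use $I\times I$ slices. Give each letter $(v,i)$ the slice $\e_1\e_i\tp$ in layer $1$, the slice $\e_i\e_1\tp$ in layer $3$, and the slice $\e_1\e_1\tp$ in any later layer. Give each letter $b$ of layer $2$ a diagonal slice whose first $\rho$ diagonal entries are $\pm\rho^{-1/p}$ and whose other entries are zero. All these slices have $p$-norm $1$.

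For each $b$, choose a ring containing its factor. For $i\le\rho$, take the entry of that ring with letter $b$, index $i$ in modes $1$ and $3$, and index $1$ elsewhere. Its value is $(\U_b)_{ii}$. These entries are thus shattered with margin $\rho^{-1/p}$. Lemma~\ref{lem:shatter} with $\rho=\lceil2Dm/n\rceil\le\min\{I,3Dm/n\}$ gives \eqref{eq:sublow}. \qed

\section{Proof of Theorem \ref{thm:crit}}

For the lower bounds we work in one ring. By \eqref{eq:orth}, it is enough to find orthogonal matrices whose products on the chosen entries equal $\pm\mathbf I$ with any prescribed signs. Unused letters receive the identity matrix.

\subsection{Order three}

Let $\beta$ be a bilinear form on a finite vector space $V$ over $\mathbb F_2$. The twisted regular representation on $\mathbb R^V$ is given by $\W_v\e_z=(-1)^{\beta(v,z)}\e_{z+v}$. These matrices are orthogonal and satisfy
\begin{equation}\label{eq:weyl}
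\W_v\W_w=(-1)^{\beta(v,w)}\W_{v+w}.
\end{equation}

Let $t=\lfloor\log_3I\rfloor$, and let $u_1,u_2,u_3$ be the nonzero vectors of $\mathbb F_2^2$. In each mode, label $3^t$ indices by the words $x\in\{1,2,3\}^t$, and put $v_x=u_{x_1}\otimes\cdots\otimes u_{x_t}$. Consider the entries $(x,y,z)$ whose three words equal $1,2,3$, respectively, in one coordinate and agree in all others. There are $t3^{t-1}\ge tI/9$ such entries, and each satisfies $v_x+v_y=v_z$.

The tensors $u_1\otimes u_1$, $u_2\otimes u_2$, $u_3\otimes u_3$ and $u_1\otimes u_2$ form a basis of $\mathbb F_2^2\otimes\mathbb F_2^2$. After reordering tensor factors, the tensors $v_x\otimes v_y$ of our entries are distinct members of the $t$-th tensor power of this basis. They are therefore linearly independent, and the values $\beta(v_x,v_y)$ can be prescribed arbitrarily. By \eqref{eq:weyl},
\[
\W_{v_x}\W_{v_y}\W_{v_z}\tp=(-1)^{\beta(v_x,v_y)}\mathbf I ,
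\]
as required.

\subsection{Order at least four}

The slices will be signed permutation matrices. One turn around the ring restores the bond index, whatever its initial value, and accumulates a prescribed sign. Computing with a register that must be restored is the theme of catalytic computation \cite{cat}, and related multi-pass protocols appear in \cite{kkk,becker}. Our construction uses a truncated Magnus algebra in partially commuting variables (compare \cite{dk}).

Let $k=\lceil D/3\rceil$, so that $D\ge3k-2$. Let $q=2^b$ satisfy $I/2<q\le I$, and note that $q\ge D$. Choose distinct $z_1,\dots,z_D\in\mathbb F_q$. Let $L_d\subset\mathbb F_q^k$ be the line spanned by $(1,z_d,\dots,z_d^{k-1})$. Any $k$ of these lines span $\mathbb F_q^k$. Hence
\[
P_d=L_{d+1}+\dots+L_{d+k-1}
\]
has $q$ cosets, which we use as indices in mode $d$. To $x\in\mathbb F_q^k$ we associate the entry $s(x)=(x+P_1,\dots,x+P_D)$. For an arbitrary $f:\mathbb F_q^k\to\mathbb F_2$, we shall make the product at $s(x)$ equal to $(-1)^{f(x)}\mathbf I$. This shows both that the $q^k$ entries are distinct and that they are shattered.

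\subsubsection{A finite group}
For each $d$, choose an $\mathbb F_2$-basis of $L_d$, and introduce one variable $t$ for each basis vector $u_t$. These $b$ variables form \emph{block $d$}. Declare two variables to commute if their blocks are at cyclic distance at most $k-1$. A \emph{monomial} is a word in the variables, taken up to these commutations.

Let $A$ be the $\mathbb F_2$-algebra spanned by the monomials, modulo the ideal generated by the squares $t^2$ and the monomials of length greater than $kb$. This ideal is spanned by monomials, so the monomials outside it form a basis of $A$. Since $(1+t)^2=1$, the elements $1+t$ generate a finite group $Q$ of units of $A$.

The group algebra of the additive group $\mathbb F_q^k$ over $\mathbb F_2$ is isomorphic to $\mathbb F_2[x_1,\dots,x_{kb}]/(x_1^2,\dots,x_{kb}^2)$. Write $[u]$ for its basis element indexed by $u$. The elements $1+[u]$ commute and square to zero, and any product of more than $kb$ of them vanishes. Thus $t\mapsto1+[u_t]$ defines an algebra homomorphism $\psi$ on $A$. For $g\in Q$ we have $\psi(g)=[\pi(g)]$, where $\pi:Q\to\mathbb F_q^k$ is a group homomorphism with $\pi(1+t)=u_t$.

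Let $V_d\le Q$ be generated by the elements $1+t$ from blocks $d,\dots,d+k-1$. Let $E_d$ be generated by those from blocks $d+1,\dots,d+k-1$. The $kb$ generators of $V_d$ are commuting involutions, and $\pi$ maps them to an $\mathbb F_2$-basis. Consequently
\begin{equation}\label{eq:sub-groups}
\begin{gathered}
\pi:V_d\to\mathbb F_q^k\ \text{ is an isomorphism},\\
E_d\le V_d\cap V_{d+1},\qquad\pi(E_d)=P_d .
\end{gathered}
\end{equation}

\subsubsection{Splitting the sign among the modes}
We claim that there are functions $\varphi_d:Q\to\mathbb F_2$, with $\varphi_d$ constant on each coset $gE_d$, such that
\begin{equation}\label{eq:split}
f(\pi(g))=\sum_{d=1}^D\varphi_d(g)\qquad(g\in Q).
\end{equation}
Extend $f$ linearly to the group algebra. Then $f\circ\psi$ is a linear functional on $A$. It is therefore a sum of coefficient functionals $c_w$, where $w$ runs over some of the basis monomials. It suffices to show that each $c_w$ is constant on the cosets of some $E_d$.

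Call a variable \emph{terminal} for $w$ if some word representing $w$ ends in it. Two terminal variables commute, because commutations preserve the relative order of the occurrences of two noncommuting variables. If one terminal variable lies in block $c$, all of them therefore lie in the $2k-1$ blocks $c-k+1,\dots,c+k-1$. The remaining blocks are consecutive, and there are $D-2k+1\ge k-1$ of them. Hence there is a $d$ such that no variable in blocks $d+1,\dots,d+k-1$ is terminal. For the empty monomial any $d$ will do.

For a variable $t$ in these blocks, $gt$ is a sum of monomials ending in $t$, so $c_w(gt)=0$. Thus $c_w(g(1+t))=c_w(g)$ for every generator $1+t$ of $E_d$, which proves the claim.

\subsubsection{The slices}
For a coset $i$ of $P_d$, define a matrix $\W_{d,i}$ with rows indexed by the left cosets of $V_d$ and columns indexed by those of $V_{d+1}$. For every $g\in Q$ with $\pi(g)\in i$, put $(-1)^{\varphi_d(g)}$ in position $(gV_d,gV_{d+1})$. All other positions are zero.

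By \eqref{eq:sub-groups}, the elements of a given coset of $V_d$ that $\pi$ maps into $i$ form exactly one coset of $E_d$. That coset lies in one coset of $V_{d+1}$, and $\varphi_d$ is constant on it. The same holds with $V_d$ and $V_{d+1}$ exchanged. Hence $\W_{d,i}$ is a well-defined signed permutation matrix of size $|Q|/q^k$.

Fix $x$. Every coset of $V_1$ has a representative $g$ with $\pi(g)=x$. The matrices at $s(x)$ lead from $gV_1$ to $gV_2$, and so on back to $gV_1$. By \eqref{eq:split}, the accumulated sign is $(-1)^{f(x)}$. Their product is therefore $(-1)^{f(x)}\mathbf I$.

\subsection{The upper bound}

For even $D$, H\"older's inequality shows that the product of the first $D/2$ slices and the product of the last $D/2$ slices both have Frobenius norm at most $1$. For odd $D$, first use the singular value decomposition to split the middle slice into two matrices of Schatten $2D$-norm at most $1$. The same conclusion then holds.

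In both cases, each half depends on $\lceil D/2\rceil$ letters. Regard these partial words as the letters of a ring of order $2$. There are at most $2NI^{\lceil D/2\rceil}$ of them, and \eqref{eq:frob} for order $2$ together with \eqref{eq:sym} gives the bound. \qed

\section{Proof of Theorem \ref{thm:unif}}

For a set $\mathbb S$ of entries, let $\Gamma_{\mathbb S}$ be the group generated by the letters with the relations $s_1s_2\cdots s_D=1$, $s\in\mathbb S$. We shall obtain slices from a finite quotient of this group.

\subsection{Results from group theory}

The \emph{symmetrized set} of a presentation consists of the cyclic shifts of its relators and their inverses. Condition $C'(1/4)$ says that a common prefix of two distinct members is shorter than a quarter of each. Condition $T(4)$ says that for any members $r_1,r_2,r_3$ with no inverse pair among them, one of $r_1r_2$, $r_2r_3$, $r_3r_1$ has no cancellation. A group is \emph{residually finite} if any finitely many nonidentity elements stay nonidentity in some finite quotient. We use four published results.
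\begin{enumerate}
\item[(F1)] In a finite $C'(1/4)$--$T(4)$ presentation, every nonempty reduced word equal to the identity contains more than half of a member of the symmetrized set as a subword \cite[Thm.~V.4.4]{ls}. In particular, the group is hyperbolic.
\item[(F2)] A group with such a presentation acts properly and cocompactly on a CAT(0) cube complex \cite{wise}.
\item[(F3)] A hyperbolic group that acts properly and cocompactly on a CAT(0) cube complex is residually finite \cite{agol,hw}.
\item[(F4)] Suppose the vertex links of a finite connected square complex have no cycle of length less than $4$. Then its universal cover is CAT(0), and its fundamental group is hyperbolic unless that cover contains an isometric Euclidean plane \cite[Ch.~II.5 and Thm.~III.H.1.5]{bh}. Every closed edge path of length $4$ without backtracking in the cover bounds a square \cite{chepoi}.
\end{enumerate}

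\subsection{Indicators of norm one}

Call $\mathbb S$ \emph{separated} if no two of its members agree in $h$ cyclically consecutive letters. For a sequence $s^1,\dots,s^j$ of distinct entries, let $\kappa_i$ be the number of letters of $s^i$ that occur in $s^1,\dots,s^{i-1}$. Put $\ell=\lfloor4/\epsilon\rfloor+1$. Call $\mathbb S$ \emph{sparse} if every such sequence in $\mathbb S$ with $j\le\ell^2$ satisfies
\begin{equation}\label{eq:sparse}
\kappa_1+\dots+\kappa_j\le(2-\epsilon/2)j .
\end{equation}
Both properties pass to subsets.

\begin{lemma}\label{lem:ind}
Let $\mathbb S$ be separated, and also sparse if $D=4$. Then the indicator of $\mathbb S$ belongs to $\HH_D$.
\end{lemma}

\begin{proof}
We show that $\Gamma_{\mathbb S}$ is residually finite and that no entry outside $\mathbb S$ represents the identity. Given this, take a finite quotient in which all such entries remain nontrivial, and let $\W_a$ be the matrix of $a$ in its regular representation. The normalized trace of this representation is $1$ at the identity and $0$ elsewhere. Hence \eqref{eq:orth} is the indicator of $\mathbb S$.

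\emph{Case $D\ge5$.} Here $h=\lceil D/4\rceil$. Every member of the symmetrized set has only positive or only negative exponents. Among any three members two have the same sign, and their products have no cancellation. This gives $T(4)$. Distinct shifts of one relator begin in different layers. Members coming from distinct relators have common prefixes of length at most $h-1<D/4$. This gives $C'(1/4)$, and (F1)--(F3) imply residual finiteness.

Suppose an entry $s\notin\mathbb S$ represents the identity. By (F1), it agrees with some $s'\in\mathbb S$ in more than $D/2$ consecutive letters. Suitable cyclic shifts of $s$ and $s'$ have the forms $zu$ and $zu'$, where $u\ne u'$ are positive words of the same length, less than $D/2$. The free reduction of $u^{-1}u'$ is nonempty and represents the identity. Its subwords of constant sign are all shorter than $D/2$, which contradicts (F1).

\emph{Case $D=4$.} The presentation complex has one vertex, one directed edge for each letter, and one square for each $s\in\mathbb S$. Every corner joins the end of an edge to the start of an edge, so the link is bipartite. It has no multiple edges because $\mathbb S$ is separated. Thus (F4) applies. An entry that represents the identity lifts to a closed path of length $4$ without backtracking. This path bounds a square, so the entry lies in $\mathbb S$.

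By (F3) and (F4), it remains to exclude a Euclidean plane in the universal cover. By invariance of domain, such a plane contains every open square that it meets. It is therefore a subcomplex, tiled as the standard square grid. Take an $\ell\times\ell$ part of the grid and label each square by its member of $\mathbb S$. Adjacent squares have different labels, because an edge of the cover lies in at most one lift of each square.

We now use a counting argument from the theory of random groups \cite{oll}. List the labels as $s^1,s^2,\dots$ in order of multiplicity, $\mu_1\ge\mu_2\ge\cdots$. Charge each of the $2\ell(\ell-1)$ interior edges to the adjacent square whose label comes later in the list. A square labelled $s^i$ receives at most $\kappa_i$ edges. Summation by parts and \eqref{eq:sparse} give
\[
2\ell(\ell-1)\le\sum_i\mu_i\kappa_i\le(2-\epsilon/2)\sum_i\mu_i=(2-\epsilon/2)\ell^2 .
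\]
This forces $\ell\le4/\epsilon$, a contradiction.
\end{proof}

\subsection{Partitioning the sample}

Condition on the rings of the $m$ draws. Their indices are then independent and uniform, and equal letters have equal indices.

Put $t=\lceil h/\epsilon\rceil$. The probability that some $t+1$ draws agree in a common window of $h$ cyclically consecutive letters is at most
\[
Dm^{t+1}I^{-ht}\le DI^{h-\epsilon(t+1)}\le DI^{-\epsilon}.
\]
Outside this event, each sampled entry shares a window with at most $D(t-1)$ others. Greedy coloring splits the set of sampled entries into at most $Dt$ separated sets.

Let $D=4$. We may assume $I\ge\ell^2$. Fix an ordered list of $j\le\ell^2$ different draws. Given the earlier draws in the list, the probability that $\kappa$ specified letters of the next draw all occur earlier is at most $(j/I)^\kappa$. A union bound shows that \eqref{eq:sparse} fails for some sequence with probability at most
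\[
\sum_{j=1}^{\ell^2}m^j16^j(j/I)^{(2-\epsilon/2)j}=O(I^{-\epsilon/2}).
\]

Hence, with the stated probability, Lemma~\ref{lem:ind} applies to every subset of every color class. An array supported on one class with values in $[0,1]$ is a convex combination of indicators of such subsets, so it belongs to $\HH_D$. Splitting into positive and negative parts and summing over the classes, convexity and symmetry give membership in $2Dt\,\HH_D=B\HH_D$. \qed

\section{Proofs of the Corollaries}

\subsection{Proof of Corollary \ref{cor:thr}}

For $p<D$, \eqref{eq:sub} gives $m_p=O(n)$. For $p\ge D$ we have $\HH_p\supseteq\HH_D$. Theorem~\ref{thm:crit} and Lemma~\ref{lem:shatter} then show that $m_p/n$ is unbounded over single rings.

The grid system has $n=4MI$. For $p<4$, Theorem~\ref{thm:sub} with $\rho=1$ and Lemma~\ref{lem:shatter} give $m_p=\Theta(n)$. For $p=4$, the proof of the upper bound in Theorem~\ref{thm:crit}, which needs no condition on $I$, gives $m_4=O(NI^2)$.

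For the lower bound, consider the $NI^2$ entries $(x,y,x,y)$, where $x$ and $y$ each range over the $MI$ pairs of a factor number and an index. Take a vector space over $\mathbb F_2$ with basis $\{v_x\}\cup\{w_y\}$. Choose $\beta(v_x,w_y)$ arbitrarily, and set $\beta=0$ on all other pairs of basis vectors. By \eqref{eq:weyl},
\[
\W_{v_x}\W_{w_y}\W_{v_x}\tp\W_{w_y}\tp=(-1)^{\beta(v_x,w_y)}\mathbf I .
\]
These entries are shattered with margin $1$, and Lemma~\ref{lem:shatter} applies. \qed

\subsection{Proof of Corollary \ref{cor:wd}}

Let $R_0\ge(2B/\delta)^2$ be a power of two, and let $\mathbf H$ be a Hadamard matrix of that order. Put $\T(i_1,\dots,i_D)=\mathbf H_{i_1i_2}$, with indices read modulo $R_0$. This tensor has the slices $\e_1\e_{i_1}\tp$, $\mathbf H\e_{i_2}\e_1\tp$ and then $\e_1\e_1\tp$. Each has every Schatten norm at most $\sqrt{R_0}$.

For any factorization, let $\alpha_d$ be the root mean square of $\|\U_a\|_p$ over layer $d$. Since $p\ge2$, the power mean and arithmetic--geometric mean inequalities give
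\begin{equation}\label{eq:amgm}
\alpha_1\cdots\alpha_D\le J_p(\U)^{D/p}.
\end{equation}
For $p\le D$, H\"older's inequality shows that the left side bounds the root mean square of $\X$.

(a) Every $p$-solution has $J_p\le\omega$, where $\omega=2R_0^{p/2}$. Fix $K\ge\sqrt{R_0}$, and call a letter \emph{heavy} if $\|\U_a\|_p>K$. At most a fraction $D\omega/K^p$ of the entries contain a heavy letter. By \eqref{eq:amgm} and Cauchy--Schwarz, these entries contribute at most $(1+\omega^{D/p})\sqrt{D\omega/K^p}$ to the error.

Set the slices of the heavy letters to zero in the factorizations of both $\X$ and $\T$. The resulting arrays lie in $K^D\HH_p$ and agree on the sample. Apply symmetrization and contraction to the class of differences of two such arrays. The expected supremum of the remaining contribution to the error is at most $4K^D\Rad(\HH_p)$. By Theorem~\ref{thm:sub}, this tends to $0$ as $m/I\to\infty$. Letting $K\to\infty$ proves (a).

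(b) On the event of Theorem~\ref{thm:unif}, some fitting factorization has $J_D\le B$. Hence every $D$-solution has $J_D\le2B$.

Fix $s_3,\dots,s_D$ and put $w=\prod_{d\ge3}\|\U_{s_d}\|_D$. Write $\U_{s_3}\cdots\U_{s_D}=\mathbf P\mathbf Q$, where both matrices have Schatten norm at most $\sqrt w$ for the exponent $2D/(D-2)$. Then $\X(s)=\tr\big((\mathbf Q\U_{s_1})(\U_{s_2}\mathbf P)\big)$. This is an inner product of two vectors of lengths at most $\sqrt w\|\U_{s_1}\|_D$ and $\sqrt w\|\U_{s_2}\|_D$.

The $I\times I$ matrix $(\mathbf H_{i_1i_2})$ has operator norm $I/\sqrt{R_0}$. The mean of $\T(s)\X(s)$ over $s_1,s_2$ is therefore at most $\alpha_1\alpha_2w/\sqrt{R_0}$. Averaging over the other letters and using \eqref{eq:amgm}, its mean over all entries is at most $2B/\sqrt{R_0}\le\delta$. Since $|\X(s)-\T(s)|\ge1-\T(s)\X(s)$, the error is at least $1-\delta$. \qed

\end{document}
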